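\documentclass[11pt,a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\aggr}{\mathrm{aggr}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\PS}{\mathrm{PoA}^{\mathrm{Sum}}}
\newcommand{\PM}{\mathrm{PoA}^{\mathrm{Max}}}

\title{Equitable Local Aggregation in Preference Games over Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the preference games of Fanelli and Fotakis, each agent sees one aggregate of her neighbors' strategies, and the price of anarchy is bounded in terms of the stretch of the aggregation function. We study how far a better aggregation function can improve these bounds when the strategies are rankings of $m$ candidates under the Kendall distance.
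If $m$ is sufficiently large in terms of $n$, every unanimous rule that treats $n$ neighbors symmetrically has stretch at least $n^2$. This is tight within a factor of $4$, whereas copying one neighbor has stretch $n$.
The bound follows from a junta theorem that assumes neither unanimity nor symmetry: if one adjacent swap in the input causes at most $K$ swaps in the output, then, on random profiles with sufficiently many candidates, each top set of the output is essentially decided by at most $K$ voters.
For odd prime $n$, a second argument gives stretch at least $n^2/2$ with only $(n+1)^4$ candidates.
Consequently, for unrestricted games with fixed self-confidence $\alpha\in(1/2,1)$, on unweighted networks of degree at most $\Delta$ and social impact at most $\delta$, where $\delta\ge2$ and $m\ge(\Delta+1)^4$, the best price of anarchy of such rules is $\Theta(\delta\Delta^2)$ for the total cost and $\Theta(\Delta^2)$ for the maximum cost.
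\end{abstract}

\section{Introduction}

Opinion formation games \cite{BKO15} and discrete preference games \cite{CKO18} describe agents who weigh a private preference against agreement with their neighbors. In both models an agent reacts to each neighbor separately. Fanelli and Fotakis \cite{FF20} proposed a model in which she reacts to a summary. The cost of agent $i$ in a state $\vec z$ is
\[
c_i(\vec z)=\alpha\, d(s_i,z_i)+(1-\alpha)\, d\big(z_i,\aggr_i(\vec z_{-i})\big),
\]
where $s_i$ is her preferred strategy and $\aggr_i$ condenses the strategies of her neighbors into a single strategy. An aggregation function is \emph{feasible} if it ignores non-neighbors and is unanimous, i.e., it returns $x$ when all neighbors play $x$.

For $\alpha>1/2$, they bound the price of anarchy by $1+\frac{1-\alpha}{\alpha}\frac{\delta\tau}{\beta}$ for the total cost and by $1+\frac{1-\alpha}{\alpha}\frac{\tau}{\beta}$ for the maximum cost. The \emph{social impact} $\delta$ is a property of the network. The \emph{boundary} $\beta$ equals $1$ in \emph{unrestricted} games, where every agent is able to play her preferred strategy. The \emph{stretch} $\tau$ compares the change of an aggregate with the average change of the strategies that it summarizes.

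\medskip\noindent{\bf Motivation.}
A platform that computes the summaries can choose the aggregation function, and hence the stretch. The general bound of \cite[Proposition~6]{FF20} is proportional to the diameter of the strategy space. The example given there for its tightness uses two strategies and one particular aggregation function. It does not tell us what the best function achieves on a richer space.

One option is to show each agent the strategy of a designated neighbor. With $n$ equally weighted neighbors this has stretch $n$ on every space, but it ignores everybody else. On two strategies, majority treats all neighbors alike and also has stretch $n$. We ask what equal treatment costs when the strategies are rankings.

\medskip\noindent{\bf Preference Games over Rankings: The Setting.}
A strategy is a ranking of $m$ candidates, and $d$ is the Kendall distance. Each agent has at most $\Delta$ neighbors and gives them equal weight. An agent with $n$ neighbors applies a deterministic \emph{rule}, which maps the rankings of $n$ \emph{voters} to one ranking. Following \cite{BHJTY21}, a rule is \emph{equitable} if it is invariant under a transitive group of permutations of the voters. Every anonymous rule is equitable. The \emph{sensitivity} $K$ of a rule is the largest distance by which one adjacent swap of one voter can move the output. Its stretch is $nK$.

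As in \cite{FF20}, the only link that we require between the output and the voters' opinions is unanimity. We do not assume Pareto efficiency, monotonicity or respect for large majorities. A rule may, for example, return a fixed ranking whenever the voters disagree substantially.

\medskip\noindent{\bf Contribution.}
In Section~\ref{sec:poa} we show that, for every feasible aggregation function, the worst-case price of anarchy is determined up to a constant factor by its response to adjacent swaps, provided that $\delta\ge2$ (Theorem~\ref{thm:reduction}).

Section~\ref{sec:stretch} contains our main structural result, which holds for arbitrary rules. Suppose that $m$ is sufficiently large in terms of $n$ and $\varepsilon$, and that the profile is random. Then, for every $k$, at most $K$ voters have influence $\varepsilon$ or more on the set of the top $k$ candidates (Theorem~\ref{thm:junta}). This number does not depend on $n$ or $\varepsilon$, and it is optimal within a factor of $2$. We deduce that, for every $n$ and all sufficiently large $m$, the least stretch of a unanimous equitable rule is between $n^2$ and $4n^2$ (Theorem~\ref{thm:equitable} and Proposition~\ref{prop:median}). Some assumption on $m$ is necessary: if $m(m-1)\le n$, a unanimous anonymous rule of stretch $n$ exists (Proposition~\ref{prop:few}).

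These proofs need a very large number of candidates. In Section~\ref{sec:poly} we give an independent algebraic proof for odd prime $n$, which loses a factor of $2$ and needs only $m\ge(n+1)^4$ (Theorem~\ref{thm:prime}). For fixed $\alpha\in(1/2,1)$, $\delta\ge2$ and $m\ge(\Delta+1)^4$, it follows that the best price of anarchy of feasible equitable aggregation in unrestricted games is $\Theta(\delta\Delta^2)$ for the total cost and $\Theta(\Delta^2)$ for the maximum cost (Theorem~\ref{thm:poa}). So the bound $\tau\le\Delta\binom m2$ given by \cite{FF20} can be replaced by $O(\Delta^2)$, and no such function does better. By comparison, copying one neighbor has price of anarchy $O(\delta\Delta)$ and less than $2$, respectively. The lower bounds use directed networks. For rules that follow a strict majority of identical rankings, they also hold on undirected regular networks, where $\delta=1$.

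\medskip\noindent{\bf Other Related Work.}
Continuity, anonymity and unanimity are incompatible on spheres \cite{Eck54,Chi80}. Baigent \cite{Bai87} proved a finite analogue, in which continuity is replaced by an ordinal condition on distances. The closest results that we know concern \emph{bounded response} \cite{Sat15}, which is the condition $K\le1$. Muto and Sato \cite{MS16} showed that it forces dictatorship, under a weak additional axiom, when $m\ge4$. Their conclusion is exact, while Theorem~\ref{thm:junta} is approximate but applies to every $K$. These works do not give a lower bound on $K$ that grows with $n$.

Our upper bound uses the median rank rule of \cite{FKS03}. Lemma~\ref{lem:friedgut} adapts Friedgut's proof of his junta theorem \cite{Fri98}. Its use for the coordinates of a Lipschitz map follows \cite{Aus16,BEFKS16}. Those results let different output coordinates depend on different inputs, whereas Theorem~\ref{thm:junta} finds one small set of voters for a whole top set. Finally, the proof of Theorem~\ref{thm:prime} yields a nonlinear relative of Dobbins' theorem \cite{Dob15} that every point of an $n$-dimensional polytope is the barycenter of $n$ points on its edges.

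\section{Notation, Definitions and Preliminaries}

Let $m\ge2$ and $[m]=\{1,\dots,m\}$. The strategy space $Z$ consists of the bijections $\sigma:[m]\to[m]$, where $\sigma(a)$ is the position of candidate $a$. A \emph{swap} exchanges two candidates in consecutive positions. The Kendall distance $d(\sigma,\sigma')$ is the number of pairs that $\sigma$ and $\sigma'$ order differently. It is the shortest-path distance in the \emph{swap graph} $G$ on $Z$. Hence
\begin{equation}\label{eq:foot}
|\sigma(a)-\sigma'(a)|\le d(\sigma,\sigma')
\qquad\text{and}\qquad
\sum_{a}|\sigma(a)-\sigma'(a)|\le 2d(\sigma,\sigma').
\end{equation}

\medskip\noindent{\bf Rules, Sensitivity and Stretch.}
A rule is a map $f:Z^n\to Z$, and its arguments $P=(P_1,\dots,P_n)$ are \emph{profiles}. It is \emph{majoritarian} if it returns $\sigma$ whenever more than $n/2$ voters report $\sigma$. We define
\[
K(f)=\max_{\sum_i d(P_i,P'_i)\le1} d\big(f(P),f(P')\big),
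\qquad
K^*(f)=\max_{\max_i d(P_i,P'_i)\le1} d\big(f(P),f(P')\big).
\]
Thus $K$ allows one swap in total, and $K^*$ allows one swap per voter. Following shortest paths gives
\begin{equation}\label{eq:lip}
d\big(f(P),f(P')\big)\le K(f)\sum_i d(P_i,P'_i),
\qquad
d\big(f(P),f(P')\big)\le K^*(f)\max_i d(P_i,P'_i).
\end{equation}
In particular, $K(f)\le K^*(f)\le nK(f)$. The \emph{stretch} $\tau(f)=nK(f)$ is the Lipschitz constant of $f$ with respect to $\frac1n\sum_i d(P_i,P_i')$.

\medskip\noindent{\bf Games and Price of Anarchy.}
Each agent $i$ has a nonempty set $N_i$ of at most $\Delta$ other agents as neighbors. We set $w_{ij}=1/|N_i|$ for $j\in N_i$, and $w_{ij}=0$ otherwise. The social impact of the network is $\max_j\sum_i w_{ij}$. A feasible aggregation function is a family $\mathbf f=(f_1,\dots,f_\Delta)$ of unanimous rules. Agent $i$ applies $f_{|N_i|}$ to her neighbors' strategies, listed by increasing index. The family is equitable, or majoritarian, if all its rules are. We write $\tau(\mathbf f)=\max_n\tau(f_n)$ and $K^*(\mathbf f)=\max_nK^*(f_n)$.

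We consider unrestricted games with $\alpha\in(1/2,1)$, and we let $\lambda=(1-\alpha)/\alpha$. By \cite[Theorem~2]{FF20}, the state $\vec s$ of preferred strategies is the only pure Nash equilibrium. The price of anarchy is the ratio of its cost to the optimal cost, for the objective $\sum_ic_i$ or $\max_ic_i$. We denote by $\PS(\mathbf f,\delta)$ and $\PM(\mathbf f,\delta)$ the suprema of these ratios over all such games with social impact at most $\delta$.

\medskip\noindent{\bf Balanced Candidates.}
A set $R$ of rankings \emph{balances} a set of candidates if some probability distribution on $R$ gives all of them the same expected position. Both of our lower bounds find nearby profiles whose outputs balance many candidates.

\begin{lemma}\label{lem:balance}
If $R$ balances $r$ candidates, then every pair of them appears in both orders in $R$, and $R$ has diameter at least $(r^2-1)/8$.
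\end{lemma}
\begin{proof}
If $a$ preceded $b$ throughout $R$, their expected positions would differ. For the second claim, let $c$ be the common expected position, fix $\sigma\in R$, and draw $\sigma'$ from the distribution. Summing over the $r$ candidates and using \eqref{eq:foot},
\[
2\,\E\, d(\sigma,\sigma')\ge\sum_a\E|\sigma(a)-\sigma'(a)|\ge\sum_a|\sigma(a)-c|\ge\lfloor r^2/4\rfloor,
\]
where the last inequality holds because the $\sigma(a)$ are distinct integers.
\end{proof}

\section{Price of Anarchy}\label{sec:poa}

We first express the price of anarchy through $\tau$ and $K^*$. The upper bounds below use the argument of \cite[Theorems~3 and~4]{FF20}.

\begin{theorem}\label{thm:reduction}
For every feasible $\mathbf f$ and every $\delta\ge2$,
\[
\tfrac13\lambda\delta\,\tau(\mathbf f)\le\PS(\mathbf f,\delta)\le1+\lambda\delta\,\tau(\mathbf f),
\qquad
\lambda K^*(\mathbf f)\le\PM(\mathbf f,\delta)\le1+\lambda K^*(\mathbf f).
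\]
If $n\ge3$ and $f_n$ is majoritarian, there are also games on undirected $n$-regular networks with price of anarchy at least $\lambda\tau(f_n)/4$ for the total cost, and at least $\lambda K^*(f_n)$ for the maximum cost.
\end{theorem}
\begin{proof}
Let $\vec o$ be an optimal state. The equilibrium condition and the triangle inequality give
\[
c_i(\vec s)\le c_i(\vec o)+(1-\alpha)\,d\big(\aggr_i(\vec s_{-i}),\aggr_i(\vec o_{-i})\big).
\]
By \eqref{eq:lip}, the last distance is at most $\tau(\mathbf f)\sum_jw_{ij}d(s_j,o_j)$ and at most $K^*(\mathbf f)\max_jd(s_j,o_j)$. Since $\alpha d(s_j,o_j)\le c_j(\vec o)$, the upper bounds follow by summing or maximizing over $i$.

For the lower bounds, take $P,P'\in Z^n$ with $f_n(P)\ne f_n(P')$. Create agents $x_j,y_j$ for $j\in[n]$, each being the only neighbor of the other. Add $h=n\lfloor\delta-1\rfloor\ge n\delta/3$ \emph{listeners}, each with neighbors $x_1,\dots,x_n$ in this order. The social impact is $1+h/n\le\delta$. Agent $x_j$ prefers $P'_j$, agent $y_j$ prefers $P_j$, and the listeners prefer $f_n(P)$.

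At equilibrium every listener pays $(1-\alpha)d(f_n(P),f_n(P'))>0$. The optimum is also positive, because only $\vec s$ could have cost $0$. If every $x_j$ switches to $P_j$, then $x_j$ pays $\alpha d(P_j,P'_j)$ and nobody else pays anything. Choosing $P,P'$ that attain $K(f_n)$ gives a ratio of at least $\lambda hK(f_n)$ for the total cost. Choosing them to attain $K^*(f_n)$ gives at least $\lambda K^*(f_n)$ for the maximum cost.

For the last claim, let $h=\lfloor(n-1)/2\rfloor\ge n/4$. Take $n-h+1$ copies of the complete bipartite graph between $x_1,\dots,x_n$ and $h$ listeners, and join the copies of each $x_j$ into a clique. The graph is $n$-regular. The first copy of $x_j$ prefers $P'_j$, its other copies prefer $P_j$, and all listeners prefer $f_n(P)$. If all copies of $x_j$ play $P_j$, each of them receives the aggregate $P_j$, since $n-h>n/2$. The same computation now applies to the listeners of the first copy.
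\end{proof}

Copying the first neighbor has $K=K^*=1$. Its price of anarchy is therefore at most $1+\lambda\delta\Delta$ for the total cost and $1+\lambda<2$ for the maximum cost.

\section{Bounds on Influence and Stretch}\label{sec:stretch}

We start with two constructions. The \emph{median rank} rule assigns to candidate $a$ the $\lceil n/2\rceil$-th smallest of $P_1(a),\dots,P_n(a)$, denoted by $\mu(a)$. It sorts the candidates by $\mu$ and breaks ties by label. It is anonymous and majoritarian, and hence unanimous.

\begin{proposition}\label{prop:median}
For all $n$ and $m$, median rank has sensitivity at most $4n-3$, and hence stretch less than $4n^2$.
\end{proposition}
\begin{proof}
If $\mu(a)=t$, some voter puts $a$ in position $t$. So at most $n$ candidates share a value of $\mu$. Suppose that a voter swaps $a$ and $b$ in positions $t$ and $t+1$. Only $\mu(a)$ and $\mu(b)$ can change, and only between $t$ and $t+1$. Thus the set of candidates with $\mu\in\{t,t+1\}$ is unchanged, and it has at most $2n$ members. Every reversed pair lies in this set and contains $a$ or $b$. There are at most $2(2n-2)+1$ such pairs.
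\end{proof}

\begin{proposition}\label{prop:few}
If $n\ge m(m-1)$, some unanimous anonymous rule has sensitivity $1$.
\end{proposition}
\begin{proof}
Let $D=\binom m2$ and fix a ranking $\sigma_0$. For each $\sigma$, choose a sequence $g_\sigma(0)=\sigma,\dots,g_\sigma(D)=\sigma_0$ whose consecutive terms are at distance at most $1$. Put $t_\sigma(P)=\sum_id(P_i,\sigma)$. Let $f(P)=g_\sigma(t_\sigma(P))$ if $t_\sigma(P)\le D$ for some $\sigma$, and $f(P)=\sigma_0$ otherwise. Distinct rankings satisfy $t_\sigma+t_{\sigma'}\ge n\ge2D$, so if two of them qualify, both give $\sigma_0$. Hence $f$ is well defined, unanimous and anonymous. If $f(P)\ne\sigma_0$, then $t_\sigma(P)<D$ for some $\sigma$, and one swap moves the output by one step along $g_\sigma$.
\end{proof}

\medskip\noindent{\bf Random Profiles and Influence.}
A \emph{score matrix} $u\in[0,1]^{[m]\times[n]}$ defines the profile in which voter $i$ sorts the candidates $a$ by increasing $u_{a,i}$, with ties broken by label. We call the pairs $(a,i)$ \emph{entries}, and $E_i$ denotes the set of entries of voter $i$. In a \emph{score model}, every entry is either \emph{fixed} or \emph{free}. The fixed scores of each voter are distinct constants. The free scores are independent and uniform on $[0,1]$. If all entries are free, the profile is uniformly random.

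Let $u,u'$ be independent samples from a score model. For a set $B$ of entries, $u^B$ agrees with $u'$ on $B$ and with $u$ elsewhere. It has the same distribution as $u$. Given a rule $f$, let $F_a(u)\in(0,1]$ be the output position of $a$ divided by $m$, and let $\Top_k(u)$ be the set of the first $k$ candidates in the output. The \emph{influence} of voter $i$ on $\Top_k$ is
\[
\frac1m\,\E\,\big|\Top_k(u)\,\triangle\,\Top_k(u^{E_i})\big|.
\]

In the next three lemmas we fix a score model and a rule with $K(f)\le\kappa$, where $\kappa=n^2$. No constant depends on $m$, the rule or the model. The first lemma says that a typical output position nearly depends on boundedly many entries.

\begin{lemma}\label{lem:friedgut}
For every $\gamma\in(0,1)$ there are a constant $M=M(n,\gamma)$ and sets $T_a$ of free entries, $a\in[m]$, with the following properties. Each $T_a$ has size at most $M$, each entry lies in at most $M$ of the sets, and the functions $\tilde F_a=\E[F_a\mid (u_e)_{e\in T_a}]$ satisfy $\sum_a\|F_a-\tilde F_a\|_1\le\gamma m$.
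\end{lemma}
\begin{proof}
View $F_a$ as a function of the independent binary digits of the free scores. For a digit $x$, let $D_xF_a$ be half the difference between $F_a$ and its value with $x$ flipped, and let $I_{a,x}=\|D_xF_a\|_1$.

Flipping the $h$-th digit of a score keeps it within a uniformly random dyadic interval of length $2^{1-h}$. So it causes at most $2^{1-h}m$ swaps in expectation. By \eqref{eq:foot} and \eqref{eq:lip}, $\sum_aI_{a,x}\le\kappa2^{1-h}$. Let $I_{a,e}$ be the sum of $I_{a,x}$ over the digits of entry $e$, and let $I_a=\sum_eI_{a,e}$. Then
\[
\sum_aI_{a,e}\le2\kappa
\qquad\text{and}\qquad
\sum_aI_a\le2\kappa nm.
\]
For $\theta>0$, put $T_a=\{e:I_{a,e}\ge\theta\}$. Each entry lies in at most $2\kappa/\theta$ of these sets.

We use Bonami's inequality for the Walsh expansion, $\sum_A3^{-|A|}\hat g(A)^2\le\|g\|_{4/3}^2$ \cite{Bon70}. If $|g|\le1$, its right-hand side is at most $\|g\|_1^{3/2}$. Now $\|F_a-\tilde F_a\|_2^2$ is the sum of $\hat F_a(A)^2$ over the sets $A$ containing a digit of an entry outside $T_a$. For any integer $\ell\ge1$, the sets with $|A|>\ell$ contribute at most $\frac1\ell\sum_x\|D_xF_a\|_2^2\le I_a/\ell$. Applying Bonami's inequality to $D_xF_a$ for each digit $x$ outside $T_a$, the other sets contribute at most $3^\ell\sum_xI_{a,x}^{3/2}\le3^\ell\sqrt\theta\,I_a$. Therefore
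\[
\frac1m\sum_a\|F_a-\tilde F_a\|_2^2\le2\kappa n\Big(\frac1\ell+3^\ell\sqrt\theta\Big).
\]
Choose $\ell$, and then $\theta$, so that this is at most $\gamma^2/4$. By Cauchy--Schwarz, the sum of the $L_1$ errors is at most $\gamma m/2$.

Finally, let $M=4\kappa n/(\theta\gamma)$. Since $\sum_a|T_a|\le2\kappa nm/\theta$, at most $\gamma m/2$ sets have size more than $M$. Replacing them by the empty set adds at most $\gamma m/2$ to the error.
\end{proof}

We say that $a$ is \emph{$\eta$-movable by $B$ at $u$} if $|F_a(w)-F_a(u)|>\eta$ for some score matrix $w$ that agrees with $u$ outside $B$.

\begin{lemma}\label{lem:movable}
For every $b\ge1$ and $\eta>0$ there is a constant $C=C(n,b,\eta)$ such that, for every $u$ and every set $B$ of at most $b$ entries, at most $C$ candidates are $\eta$-movable by $B$ at $u$.
\end{lemma}
\begin{proof}
We may assume that $m\ge4\kappa b^2/\eta$. Let $\zeta=\eta/(4\kappa b)$. Given $w$ and an entry $(c,i)\in B$, count the candidates $c'$ with $(c',i)\notin B$ that voter $i$ ranks before $c$. Divide this count by $\zeta m$ and round down. The resulting integers partition the matrices $w$ into at most $(1+1/\zeta)^b$ classes.

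Two profiles from one class differ by at most $b\zeta m+b^2$ swaps. Their values of any $F_a$ therefore differ by at most $\kappa(b\zeta+b^2/m)\le\eta/2$. Choose one representative from each class. Every $\eta$-movable candidate satisfies $|F_a(w)-F_a(u)|>\eta/2$ for some representative $w$. The profiles of $w$ and $u$ differ by at most $bm$ swaps, so $\sum_a|F_a(w)-F_a(u)|\le2\kappa b$. Each representative thus accounts for at most $4\kappa b/\eta$ candidates.
\end{proof}

Next we find many candidates that can be moved into and out of $\Top_k$ independently of each other.

\begin{lemma}\label{lem:controls}
Let $\varepsilon\in(0,1)$, let $1\le j\le n+1$, and let $m$ be sufficiently large in terms of $n$ and $\varepsilon$. Suppose that $v\ge1$ voters have influence at least $\varepsilon$ on $\Top_k$. Put $r=jv$, and let $i(1),\dots,i(r)$ list each of these voters $j$ times. Then there are distinct candidates $a_1,\dots,a_r$, disjoint sets $B_l\subseteq E_{i(l)}$ of free entries, and score matrices $u,u'$ such that:
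\begin{enumerate}
\item[(i)] for each voter, her scores in $u$ and her free scores in $u'$ are all distinct;
\item[(ii)] $a_l$ belongs to exactly one of $\Top_k(u)$ and $\Top_k(u^{B_l})$, and in both cases its membership is unaffected by arbitrary changes to the entries of $B_{-l}=\bigcup_{l'\ne l}B_{l'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t=(k+\frac12)/m$, $\eta=\varepsilon/48$ and $\gamma=\varepsilon\eta/(48n)$. Take $M$, $T_a$ and $\tilde F_a$ from Lemma~\ref{lem:friedgut}. Sample $u,u'$ independently, so that (i) holds almost surely. By Markov's inequality,
\begin{equation}\label{eq:err}
\sum_a\Pr\big[|F_a(u)-\tilde F_a(u)|>\eta\big]\le\frac{\varepsilon m}{48n}.
\end{equation}
In each term we may replace $u$ by $u^B$, for any deterministic $B$.

Call two numbers \emph{$\xi$-separated} if one is below $t-\xi$ and the other is above $t+\xi$. For an influential voter $i$, say that $a$ is \emph{$i$-marked} if $\tilde F_a(u)$ and $\tilde F_a(u^{E_i})$ are $2\eta$-separated. Say that $a$ is \emph{$i$-pivotal} if $F_a(u)$ and $F_a(u^{T_a\cap E_i})$ are $\eta$-separated.

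In any output, at most $6\eta m+1$ candidates satisfy $|F_a-t|\le3\eta$. By the influence assumption and \eqref{eq:err}, the expected number of $i$-marked candidates is at least
\[
\varepsilon m-2(6\eta m+1)-\frac{\varepsilon m}{24n}\ge\frac{\varepsilon m}2.
\]
Whether $a$ is $i$-marked depends only on the scores of $u$ and $u'$ in $T_a$. Each $T_a$ meets at most $M^2$ of the sets, so this number has variance at most $M^2m$. By Chebyshev's inequality, with probability $1-O(1/m)$ each of the $v$ voters has at least $\varepsilon m/3$ marked candidates.

Since $\tilde F_a(u^{E_i})=\tilde F_a(u^{T_a\cap E_i})$, inequality \eqref{eq:err} shows that the expected number of pairs $(a,i)$ that are marked but not pivotal is at most $\varepsilon m/24$. With probability at least $1/2$ there are at most $\varepsilon m/12$ such pairs. Hence, with probability at least $1/3$, each of the $v$ voters has at least $\varepsilon m/4$ pivotal candidates. Call a tuple $(a_1,\dots,a_r)\in[m]^r$ \emph{pivotal} if every $a_l$ is $i(l)$-pivotal. The expected number of pivotal tuples is at least $\frac13(\varepsilon m/4)^r$.

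For any tuple, put $B_l=T_{a_l}\cap E_{i(l)}$. We discard two kinds of tuples. The first kind has $a_l=a_{l'}$ or $T_{a_l}\cap T_{a_{l'}}\ne\emptyset$ for some $l\ne l'$. There are at most $r^2(M^2+1)m^{r-1}$ of these. In the second kind, some $a_l$ is $\eta$-movable by $B_{-l}$ at $u$ or at $u^{B_l}$. To count these, fix $l$ and all candidates except $a_l$. This fixes $B_{-l}$, which has at most $rM$ entries. By Lemma~\ref{lem:movable}, the probabilities that $a_l$ is movable at $u$ sum to at most $C=C(n,rM,\eta)$ over the choices of $a_l$. For each choice, the probability is the same at $u^{B_l}$. So the expected number of tuples of the second kind is at most $2rCm^{r-1}$.

For large $m$, some pivotal tuple therefore survives with positive probability. For such a tuple, $F_{a_l}(u)$ and $F_{a_l}(u^{B_l})$ are $\eta$-separated, and changes on $B_{-l}$ move each of them by at most $\eta$. This gives (ii).
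\end{proof}

\begin{theorem}\label{thm:junta}
For every $n$ and $\varepsilon\in(0,1)$ there is an $m_0$ such that the following holds for all $m\ge m_0$, all rules $f:Z^n\to Z$, all score models and all $k$. If $v$ voters have influence at least $\varepsilon$ on $\Top_k$, then
\[
K(f)\ge v\qquad\text{and}\qquad K^*(f)\ge\frac{v^2-1}8.
\]
\end{theorem}
\begin{proof}
Both claims hold if $v=0$ or $K(f)>n^2$. Otherwise, apply Lemma~\ref{lem:controls}, with $j$ to be chosen below.

For each $l$, move the scores in $B_l$ from their values in $u$ to their values in $u'$, finishing one entry before starting the next. Use steps shorter than every gap between the distinct scores in (i). After further subdivision, all $r$ paths have the same number $L$ of steps. Reverse paths where necessary, so that $a_l$ is in $\Top_k$ at the start of path $l$.

A grid point $y\in\{0,\dots,L\}^r$ specifies a point on each path, and hence a score matrix $u(y)$. Let $g_l(y)$ be the output position of $a_l$ at $u(y)$ minus $k+\frac12$. By (ii), $g_l(y)<0$ if $y_l=0$, and $g_l(y)>0$ if $y_l=L$. Extend $g$ piecewise linearly over the Kuhn triangulation of $[0,L]^r$. Each of its maximal simplices has vertices $y^0,\dots,y^r$, obtained by increasing every coordinate by $1$, one at a time.

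The Poincar\'e--Miranda theorem states that a continuous map from a cube to $\mathbb R^r$ with these signs on opposite faces has a zero. Let $P^0,\dots,P^r$ be the profiles at the vertices of a maximal simplex containing a zero. Their outputs balance $a_1,\dots,a_r$.

Within this simplex, each of the $v$ voters has $j$ \emph{active} entries, and each active entry takes one step. All other entries rest at scores listed in (i). By the choice of the step length, an active entry changes its order relative to at most one inactive entry of the same voter.

First take $j=1$. Then any two of the profiles differ by at most one swap per voter, and Lemma~\ref{lem:balance} gives $K^*(f)\ge(v^2-1)/8$.

Now take $j=v+1$, and consider the closed walk $P^0,\dots,P^r,P^0$. For each of the $v$ voters, at most $\binom j2+j$ pairs of candidates ever change order. A pair can change order only when one of its two entries moves, or in the closing step. It does so an even number of times, and hence at most twice. The walk therefore has total input length at most $vj(j+1)=r(j+1)$. By Lemma~\ref{lem:balance}, each pair among $a_1,\dots,a_r$ changes order at least twice in the output. By \eqref{eq:lip}, $r(r-1)\le K(f)\,r(j+1)$, and so
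\[
K(f)\ge\frac{v(v+1)-1}{v+2}=v-1+\frac1{v+2}.
\]
Since $K(f)$ is an integer, $K(f)\ge v$.
\end{proof}

Thus, for every $k$, there is a set of at most $K(f)$ voters such that resampling all the others changes $\Top_k$ by at most $n\varepsilon m$ candidates in expectation. To see that the bound is tight within a factor of $2$, split the candidates into $v$ equal classes, and let voter $i\le v$ order class $i$ within the positions congruent to $i$ modulo $v$. A swap at most exchanges two candidates $v$ positions apart, so $K\le2v-1$. On uniform profiles, the influence of each of these voters on the top half tends to $1/(2v)$.

\medskip\noindent{\bf Equitable Rules.}
A unanimous rule might ignore the voters on typical uniform profiles. We therefore use a model in which they disagree only about a small random set of candidates.

\begin{theorem}\label{thm:equitable}
For every $n$ and all sufficiently large $m$, every unanimous equitable rule $f:Z^n\to Z$ satisfies $\tau(f)\ge n^2$ and $K^*(f)\ge(n^2-1)/8$.
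\end{theorem}
\begin{proof}
We may assume that $K=K(f)\le n^2$. Let $\rho=1/(100n^3)$, so that $Kn\rho\le1/100$. Choose a uniformly random set $S$ of $\lceil\rho^2m\rceil$ candidates. Each candidate outside $S$ receives one uniform score, shared by all voters. Each candidate in $S$ receives $n$ uniform scores. All these draws are independent. Let $u$ be the resulting matrix and let $a$ be a uniformly random member of $S$. Let $A_0$ be the event that all scores of $a$ are in $[0,\rho]$, and $A_1$ the event that they are all in $[1-\rho,1]$. We claim that, for large $m$,
\begin{equation}\label{eq:follow}
\E[F_a(u)\mid A_0]\le\tfrac1{10}
\qquad\text{and}\qquad
\E[1-F_a(u)\mid A_1]\le\tfrac1{10}.
\end{equation}

Obtain $u^*$ from $u$ by replacing all scores of $a$ with $u_{a,1}$. Given $A_0$, this causes at most $n\rho m$ swaps in expectation. Hence $\E\big[|F_a(u)-F_a(u^*)|\mid A_0\big]\le Kn\rho$.

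Let $\sigma$ be the ranking of voter $1$. Under $u^*$, the voters disagree only on pairs that meet $S\setminus\{a\}$. So the profile is within $n\rho^2m^2$ swaps of consensus on $\sigma$. By unanimity, \eqref{eq:foot} and \eqref{eq:lip},
\[
\sum_c\big|F_c(u^*)-\sigma(c)/m\big|\le2Kn\rho^2m.
\]
Given only $S\setminus\{a\}$ and $u^*$, the candidate $a$ is uniform outside $S\setminus\{a\}$, a set of at least $m/2$ candidates. Therefore $\E|F_a(u^*)-\sigma(a)/m|\le4Kn\rho^2$. The scores $u_{a,2},\dots,u_{a,n}$ are independent of $(a,u^*)$. For this expectation, conditioning on $A_0$ thus amounts to conditioning on $u_{a,1}\le\rho$, which raises the bound to at most $4Kn\rho$. Finally, $\E[\sigma(a)/m\mid A_0]\le\rho+1/m$. Altogether,
\[
\E[F_a(u)\mid A_0]\le5Kn\rho+\rho+1/m\le\tfrac1{10}.
\]
The same argument at the other end of the ranking completes the proof of \eqref{eq:follow}.

Let $k=\lfloor m/2\rfloor$, and obtain $u'$ from $u$ by resampling all scores of the candidates in $S$. With probability $\rho^{2n}$, the event $A_0$ holds for $u$ and $A_1$ holds for $u'$. In that case, \eqref{eq:follow} and Markov's inequality show that $a\in\Top_k(u)\setminus\Top_k(u')$ with probability at least $3/5$. Since $a$ is uniform in $S$,
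\[
\E\,\big|\Top_k(u)\,\triangle\,\Top_k(u')\big|\ge\tfrac35\rho^{2n+2}m.
\]
Fix $S$ and distinct shared scores for which this inequality holds conditionally. They define a score model. Resampling the voters one at a time shows that their influences sum to at least $\frac35\rho^{2n+2}$. The model is invariant under permutations of the voters and $f$ is equitable, so all influences are equal. Theorem~\ref{thm:junta} now applies with $v=n$ and $\varepsilon=\rho^{2n+2}/(2n)$.
\end{proof}

\section{Games with Polynomially Many Candidates}\label{sec:poly}

We now replace the probabilistic argument by an algebraic one. Throughout this section, $p$ is an odd prime and all chains have coefficients in $\Fp$.

Orient the edges of the swap graph $G$. For a subgraph $H$, let $C(H)$ be its chain complex $\partial:C_1\to C_0$, and write $x_\sigma\in C_0$ for a vertex $\sigma$. Then $C(H)^{\otimes p}$ is the chain complex of the cube complex $H^p$. The symmetric group $\mathfrak S_p$ permutes the factors, with a change of sign whenever two edges are exchanged. The quotient by this action is the complex $A(H)$ with
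\[
A_l(H)=\Sym^{p-l}(C_0)\otimes\Lambda^l(C_1),
\]
on which $\partial$ acts by the Leibniz rule. It has a subcomplex $R(H)$ given by
\[
R_l(H)=\Sym^{p-l}(\partial C_1)\otimes\Lambda^l(C_1).
\]
Both complexes are monotone under inclusion of subgraphs.

\begin{lemma}\label{lem:koszul}
The homology of $R(H)$ vanishes in degrees $0,\dots,p-1$. If $H$ is connected, then $x_\sigma^p-x_{\sigma'}^p\in R_0(H)$ for all vertices $\sigma,\sigma'$ of $H$.
\end{lemma}
\begin{proof}
Write $C_1=C'\oplus Y$, where $Y=\ker\partial$, so that $\partial$ maps $C'$ isomorphically onto $\partial C_1$. As complexes,
\[
\Sym(\partial C_1)\otimes\Lambda(C_1)=\big(\Sym(\partial C_1)\otimes\Lambda(C')\big)\otimes\Lambda(Y).
\]
The first factor on the right is a Koszul complex: it is a tensor product of complexes $\Fp[x]\xrightarrow{\,\cdot x\,}\Fp[x]$, one for each basis vector of $C'$. Its homology consists of the constants. So the homology of the whole complex is $\Lambda(Y)$. The complex $R(H)$ is the direct summand spanned by products of exactly $p$ generators. Its homology is therefore $\Lambda^p(Y)$, which lies in degree $p$.

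If $H$ is connected, then $x_\sigma-x_{\sigma'}\in\partial C_1$. The second claim follows from the identity $x_\sigma^p-x_{\sigma'}^p=(x_\sigma-x_{\sigma'})^p$ in characteristic $p$.
\end{proof}

\begin{theorem}\label{thm:prime}
If $p$ is an odd prime and $m\ge(p+1)^4$, every unanimous equitable rule $f:Z^p\to Z$ satisfies $\tau(f)\ge p(p+1)/2$ and $K^*(f)\ge p^2/8$.
\end{theorem}
\begin{proof}
Let $r=p+1$. If $K^*(f)>\binom r2$, both claims follow from $\tau(f)\ge K^*(f)$. So assume that $K^*(f)\le\binom r2$, and put $L=\binom r2\binom{r+1}2$.

Call the candidates in $[r]$ \emph{special}, and call the others \emph{spacers}. Number the spacers consecutively, starting from $-L$. Since $m\ge r^4\ge r+2L+2$, the numbering reaches $L+1$. In a ranking that keeps the spacers in order, \emph{gap} $g$ is the place between spacers $g$ and $g+1$. Let $V=\{y\in\mathbb R^r:\sum_ay_a=0\}$, and let $\Phi(P)$ be the orthogonal projection onto $V$ of the vector of positions of the special candidates in $f(P)$. We will find nearby profiles whose values of $\Phi$ have $0$ in their convex hull.

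\smallskip\noindent\emph{Step 1: a family of subgraphs.}
The set $X=\{y\in V:y_b-y_a\le L\text{ for all }a,b\}$ is a $p$-dimensional polytope. It lies in $[-L,L]^r$ and has $0$ in its interior. Triangulate it with simplices of $\ell_\infty$-diameter less than $1$. For each vertex $y$ of the triangulation, choose a ranking $\sigma_y$ that keeps the spacers in order and puts each special $a$ in gap $\lfloor y_a\rfloor$.

For a simplex $Q$, let $G_Q$ be the subgraph of $G$ induced by the rankings that keep the spacers in order and put each special $a$ in a gap from $\{\lfloor y_a\rfloor:y\text{ a vertex of }Q\}$. This set is one gap or two consecutive gaps. The graphs $G_Q$ are monotone in $Q$. They are connected, because a special candidate can move within its gap and cross the spacer between its two gaps. Two rankings in $G_Q$ differ only on pairs of special candidates and on at most $r$ other pairs. Their distance is thus at most $\binom{r+1}2$.

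Let $W_Q$ be the convex hull of $Q$ and of all $\Phi(P)$ with $P_1,\dots,P_p\in G_Q$. We claim that
\begin{equation}\label{eq:boundary}
0\notin W_Q\quad\text{for every simplex }Q\subseteq\partial X.
\end{equation}
Such a simplex lies in a hyperplane $y_b-y_a=L$. For a vertex $y$ of $Q$, the ranking $\sigma_y$ has $a$ before $b$, with $L$ spacers between them. Every ranking with $b$ before $a$ is therefore at distance more than $L$ from $\sigma_y$. On the other hand, unanimity and \eqref{eq:lip} give $d(f(P),\sigma_y)\le K^*(f)\binom{r+1}2\le L$ for the profiles in question. So $W_Q$ lies in the open half-space $y_a<y_b$, which proves \eqref{eq:boundary}.

\smallskip\noindent\emph{Step 2: a chain map from $X$ to $A(G)$.}
For each vertex $y$, set $\varphi(y)=x_{\sigma_y}^p$. We define $\varphi(Q)\in R_l(G_Q)$ for the oriented $l$-simplices $Q$, by induction on $l=1,\dots,p$. The chain $\varphi(\partial Q)$ is a cycle in $R_{l-1}(G_Q)$. For $l=1$ this is the second claim of Lemma~\ref{lem:koszul}, and for $l>1$ it follows from the induction hypothesis and monotonicity. Since $l-1<p$, the first claim of the lemma provides $\varphi(Q)$ with $\partial\varphi(Q)=\varphi(\partial Q)$.

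\smallskip\noindent\emph{Step 3: a chain map from $A(G)$ to the singular chains of $V$.}
An $l$-cube of $G^p$ assigns oriented edges to $l$ voters and vertices to the others. For an ordering $\pi$ of these $l$ voters, start with each of them at the tail of her edge, and move them to the heads in the order $\pi$. This gives profiles $P^{\pi,0},\dots,P^{\pi,l}$. Map the cube to the sum of affine simplices
\[
\sum_\pi\mathrm{sgn}(\pi)\,\big[\Phi(P^{\pi,0}),\dots,\Phi(P^{\pi,l})\big].
\]
This is the oriented Kuhn triangulation followed by $\Phi$, so it defines a chain map $\psi$ on $C(G)^{\otimes p}$. The triangulation commutes with permutations of the voters. Hence $\psi\circ g=\psi$ for every $g$ in the symmetry group $\Gamma$ of $f$.

Since $\Gamma$ is transitive, $p$ divides $|\Gamma|$. Since $p^2$ does not divide $p!$, the index of $\Gamma$ in $\mathfrak S_p$ is invertible in $\Fp$. The average over right cosets
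\[
\bar\psi=\frac1{[\mathfrak S_p:\Gamma]}\sum_{\Gamma g}\psi\circ g
\]
is $\mathfrak S_p$-invariant, so it descends to a chain map on $A(G)$. It sends $x_\sigma^p$ to the point $\Phi(\sigma,\dots,\sigma)$, and it sends $A(G_Q)$ to chains in $W_Q$.

\smallskip\noindent\emph{Step 4: covering the origin.}
On $\partial X$, both $\bar\psi\varphi$ and the inclusion send vertices to points, and send each simplex $Q$ to a chain in $W_Q$. The sets $W_Q$ are convex and monotone in $Q$. By the acyclic carrier theorem \cite[\S13]{Mun84}, two such chain maps are chain homotopic through chains in the sets $W_Q$. By \eqref{eq:boundary}, this homotopy avoids $0$.

Let $[X]$ be the sum of the consistently oriented $p$-simplices. The cycle $\partial[X]$ is not a boundary in $V\setminus\{0\}$. Hence neither is $\bar\psi\varphi(\partial[X])=\partial\,\bar\psi\varphi[X]$. Some affine simplex of $\bar\psi\varphi[X]$ must therefore contain $0$.

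We obtain profiles $P^0,\dots,P^p$, in which the $p$ voters make one swap each in turn, and whose outputs balance the $r$ special candidates. By Lemma~\ref{lem:balance}, each of the $\binom r2$ special pairs is reversed in one of the $p$ steps. So $\tau(f)=pK(f)\ge\binom r2$. The same lemma gives $K^*(f)\ge(r^2-1)/8\ge p^2/8$.
\end{proof}

\begin{theorem}\label{thm:poa}
Let $\alpha\in(1/2,1)$, $\Delta\ge3$, $\delta\ge2$ and $m\ge(\Delta+1)^4$. Every feasible equitable aggregation function $\mathbf f$ satisfies
\[
\PS(\mathbf f,\delta)\ge\frac{\lambda\delta\Delta^2}{32}
\qquad\text{and}\qquad
\PM(\mathbf f,\delta)\ge\frac{\lambda\Delta^2}{32}.
\]
For median rank, these quantities are at most $1+4\lambda\delta\Delta^2$ and $1+4\lambda\Delta^2$, respectively. If $\mathbf f$ is also majoritarian, then for each objective some game on an undirected regular network of degree at most $\Delta$ has price of anarchy at least $\lambda\Delta^2/32$.
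\end{theorem}
\begin{proof}
By Bertrand's postulate there is an odd prime $p$ with $\Delta/2<p\le\Delta$. Theorem~\ref{thm:prime} gives $\tau(f_p)\ge\Delta^2/8$ and $K^*(f_p)\ge\Delta^2/32$. For median rank, Proposition~\ref{prop:median} gives $K^*\le\tau\le4\Delta^2$. All claims now follow from Theorem~\ref{thm:reduction}.
\end{proof}

For odd prime $n$, the least stretch of a unanimous equitable rule is thus $n$ when $m(m-1)\le n$, and $\Theta(n^2)$ when $m\ge(n+1)^4$. We do not know its order between these ranges, or whether polynomially many candidates suffice in Theorem~\ref{thm:equitable}.

\end{document}
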